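\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{On the Width and Size of Networks Needed for\\
Network Induction of Discrete Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network induction transforms a discrete convex function by means of minimum-cost flows.
We ask how complicated a network has to be, given the amount of flow at its terminals.
For directed networks with unit-capacity arcs (parallel arcs allowed), nonnegative real costs,
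and $k$ terminals of unit capacity, we prove two bounds that depend neither on the costs nor on the size of the network.
First, a subnetwork of treewidth $O(k^5)$ induces exactly the same transformation, and treewidth of order $k^2$ can be necessary.
Second, a network on an orientable surface of genus $\gamma$ can be replaced by one on the same surface
whose size is polynomial in $k$, $\gamma$, and $1/\varepsilon$.
The replacement has the same feasible demands, and it changes each optimal cost by at most
$\varepsilon$ times the largest finite optimal cost.
\end{abstract}

\section{Introduction}

A directed graph transforms a matroid on its entrance vertices into a matroid on its exit vertices through disjoint paths.
The graph may be very large, but the transformation never requires this.
Kratsch and Wahlstr\"om \cite{KW} showed that a graph with $k$ terminals can be replaced by one
with $O(k^3)$ vertices that links the same pairs of terminal sets.

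In discrete convex analysis, matroids are generalized to M-convex functions and disjoint paths to minimum-cost flows.
The resulting operation, network induction, preserves M-convexity \cite{M96,M03}
and can be assembled from splitting, aggregation, and other elementary operations \cite{KMT}.
Murota \cite{M20} examined these operations for the main classes of discrete convex functions.
His study determines which functions a network may be applied to.
The present paper is concerned with the network itself.

The aim is to bound the complexity of a network \emph{with costs} in terms of its terminals.
Costs bring in a new difficulty.
An optimal flow may contain arbitrarily many arcs, each of which has a tiny cost and a binding capacity.
Rounding the costs or relaxing the capacities then produces errors that add up over the whole network.
We obtain the following two results for networks with $k$ unit terminals.
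\begin{itemize}
\item
\emph{Width.}
Every network has a subnetwork of treewidth $O(k^5)$ that contains an optimal flow for each feasible demand
(Theorem~\ref{THwidth}).
The number of demands is exponential in $k$, and no assumption is made on the graph.
\item
\emph{Size.}
Suppose that the network is drawn on an orientable surface of genus $\gamma$, with the terminals in arbitrary positions,
and let $L$ bound its finite optimal costs.
Then a network of size $O(k^{12}(k+\gamma)^2/\varepsilon^2)$ on the same surface has the same feasible demands
and the same optimal costs up to an additive error $\varepsilon L$ (Theorem~\ref{THsize}).
\end{itemize}

Table~\ref{TB} compares these results with earlier ones.
Replacement networks for multiterminal flows without costs go back to Hagerup et al.\ \cite{HKNR}.
Eppstein and Vazirani \cite{EV} constructed weighted replacement networks for matchings with at most three terminals,
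and asked about larger numbers of terminals.
For multicommodity flows, no exact bound on size exists \cite{KM}.
For undirected planar graphs, small approximate replacements are known for distances \cite{CKT} and for cuts \cite{CT}.
The former involve only costs and the latter only capacities, whereas here both are present and the arcs are directed.
The closest predecessor of our bound on width is due to Feldmann and Marx \cite{FM},
who bounded the cutwidth of minimal digraphs that preserve reachability between given pairs.

\begin{table}
\centering
\caption{Reduction of networks with $k$ unit terminals}\label{TB}
\medskip
\small
\begin{tabular}{l|l|l|l}
\hline
Preserved & Networks & Bound & Reference\\ \hline\hline
Feasibility & all & $O(k^3)$ vertices & \cite{KW}\\
Distances & undirected & $O(k^4)$ vertices & \cite{KNZ}\\
Optimal costs & plane, terminals on one face & size $O(k^2)$ & from \cite{Pos}\\ \hline
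Optimal costs & all & treewidth $O(k^5)$ & Theorem \ref{THwidth}\\
Costs within $\varepsilon L$ & genus $\gamma$ & size poly$(k,\gamma,1/\varepsilon)$ & Theorem \ref{THsize}\\ \hline
\end{tabular}
\end{table}

The proofs have two main ingredients.
The first is that $k^2$ demands suffice to control the optimal flows and potentials of all the others.
This is a valuated counterpart of the representative sets used in \cite{KW}.
It rests on the familiar expression of optimal costs as valuations of determinants \cite{M00}.
The second is geometric.
We use optimal potentials as coordinates of the vertices, and the monotonicity between flow and tension \cite{Min}
bounds the length of the network inside any cube.
Monotone paths are used in a similar way for tropical curves by Yu \cite{Yu}.
The passage from such a bound to separators follows the smallest-cube argument for geometric separators \cite{SW}.
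On surfaces we also use Postnikov's theory of networks in a disc \cite{Pos}.

Both theorems assert existence, and we do not claim efficient algorithms.
The bound on size is approximate, and it is proved only for networks on surfaces.

Section~\ref{SCdef} gives the definitions.
Sections~\ref{SCwidth} and \ref{SCsize} state the results on width and on size, and Section~\ref{SCproof} contains the proofs.

\section{Definitions of Networks and Transfer Functions}\label{SCdef}

\subsection{Networks}

A \emph{network} $G=(V,A;U,W)$ is a finite directed graph without loops, possibly with parallel arcs.
Every arc $a$ has capacity one and a real cost $c(a)\ge0$.
The disjoint vertex sets $U$ and $W$ consist of the \emph{entrances} and the \emph{exits}, together called \emph{terminals}.
We put $k=|U|+|W|$ and assume $k\ge2$.
The \emph{size} of $G$ is $|V|+|A|$, and its treewidth is that of the underlying undirected graph.

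The characteristic vector of a vertex set $X$ is denoted by $\one^X$, and that of a vertex $v$ by $\one^v$.
For a flow $\xi\in\{0,1\}^A$, let $\partial\xi(v)$ be the flow leaving $v$ minus the flow entering $v$.
For $b\in\ZZ^V$ define
\[
 g_G(b)=\min\Big\{\sum_{a\in A}c(a)\xi(a)\ \Big|\ \partial\xi=b\Big\},
\]
where $\min\emptyset=+\infty$.
We call $b$ \emph{feasible} if $g_G(b)$ is finite.
A \emph{demand} is a vector $x=\one^X-\one^Y$ with $X\subseteq U$, $Y\subseteq W$, and $|X|=|Y|$.
The restriction of $g_G$ to the demands is the \emph{transfer function} of $G$.
It determines the induction of any function $f:2^U\to\RR\cup\{+\infty\}$ by
\begin{equation}\label{induction}
 (Gf)(Y)=\min_{X\subseteq U}\{f(X)+g_G(\one^X-\one^Y)\}\qquad(Y\subseteq W).
\end{equation}

\begin{remark}\label{RMconvex}
Networks with integer capacities and discrete convex arc costs, as in \cite{M20}, reduce to this form
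if the net supply at each terminal $v$ is confined to a finite integer interval $[\ell_v,u_v]$.
Put $k=\sum_v(u_v-\ell_v)$.
Fix an admissible supply vector $x^\circ$ that has an optimal flow $\xi^\circ$, and fix an optimal potential for it.
Any other feasible admissible vector has an optimal flow that differs from $\xi^\circ$ along at most $k$ paths.

Replace each arc by at most $k$ unit arcs in each direction.
Their costs are the successive marginal costs at $\xi^\circ$, reduced by the potential, and hence are nonnegative.
Attach $u_v-x^\circ_v$ entrances and $x^\circ_v-\ell_v$ exits to $v$ by arcs of cost zero.
The optimal value changes only by a translation of the argument and the addition of an affine function.
Thus $k$ is to be read as the total capacity of the terminals.
\end{remark}

\subsection{Optimal flows and potentials}

We recall standard facts on minimum-cost flows \cite{Sch}.
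They remain valid if some arcs have infinite capacity, as will happen in the proofs.

For a feasible $b$ and vertices $u,v$, put
\[
 d_b(u,v)=g_G(b+\one^u-\one^v)-g_G(b).
\]
This is the distance from $u$ to $v$ in the residual graph of any optimal flow for $b$.
A function $\pi:V\to\RR$ is an \emph{optimal potential} for $b$ if $\pi(v)-\pi(u)\le d_b(u,v)$ for all $u,v$.
Optimal potentials exist.
For an arc $a=(u,v)$ write $\delta\pi(a)=\pi(v)-\pi(u)$.
If $\xi$ and $\pi$ are optimal, then
\begin{equation}\label{slack}
 \delta\pi(a)\ge c(a)\ \text{ if $\xi(a)>0$},\qquad
 \delta\pi(a)\le c(a)\ \text{ if $\xi(a)$ is below the capacity}.
\end{equation}

To break ties in a network with unit capacities, number the arcs $a_1,a_2,\dots$ and put $c'(a_i)=c(a_i)+\eta^i$.
For sufficiently small $\eta>0$, distinct flows have distinct $c'$-costs, and a $c'$-optimal flow is $c$-optimal.
The unique $c'$-optimal flow for $b$ is called the \emph{canonical flow} for $b$.

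\section{Exact Reduction of Width}\label{SCwidth}

We begin with a prescribed list of supply vectors.

\begin{theorem}\label{THlist}
Let $b^1,\dots,b^D\in\ZZ^V$ be feasible, and suppose that the positive components of each $b^i$ sum to at most $r$.
Then the arcs used by their canonical flows form a graph of treewidth $O(rD^2)$.
\end{theorem}
\begin{proof}
See Section~\ref{PFwidth}.
\end{proof}

Taking all costs equal to zero gives a statement on connectivity.
For $r=1$, a bound linear in $D$ is known \cite{FM}.

\begin{corollary}
Suppose that each of $D$ ordered pairs of vertices is to be joined by a prescribed number, at most $r$, of arc-disjoint directed paths.
Every arc-minimal digraph that meets these requirements has treewidth $O(rD^2)$.
\end{corollary}

Applied directly to all demands, Theorem~\ref{THlist} gives a bound exponential in $k$.
In fact a polynomial bound holds.

\begin{theorem}\label{THwidth}
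Every network $G$ with $k$ terminals has a subnetwork $H$ of treewidth $O(k^5)$ with the same transfer function.
In particular, $Hf=Gf$ for every $f$.
\end{theorem}
\begin{proof}
See Section~\ref{PFwidth}.
\end{proof}

In the setting of Remark~\ref{RMconvex}, the theorem says that the flow can be held at $\xi^\circ$
outside a subgraph of treewidth $O(k^5)$, whatever the supplies are.

The following examples show that the treewidth of a subnetwork may have to be quadratic,
and that its number of branch vertices cannot be bounded at all.

\begin{example}
Take an $m^2\times m^2$ grid, directed rightward and upward, in which every arc has cost one.
Index the rows by pairs $(i,j)$ with $1\le i,j\le m$.
Join an entrance $u_i$ to the first vertex of row $(i,j)$, and its last vertex to an exit $w_j$, at cost zero.
Do the same for the columns with $2m$ further terminals.
The only shortest path from $u_i$ to $w_j$ follows row $(i,j)$, and similarly for the columns.
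Hence no arc can be deleted.
Here $k=4m$, and the treewidth is at least $k^2/16$.
\end{example}

\begin{example}
Take the union of the two directed paths
\[
 u_1,\ p_1,q_1,\ p_2,q_2,\ \dots,\ p_n,q_n,\ w_1
 \qquad\text{and}\qquad
 u_2,\ p_n,q_n,\ \dots,\ p_2,q_2,\ p_1,q_1,\ w_2,
\]
which share the arcs $(p_i,q_i)$.
Each is the only path between its ends.
Thus no arc can be deleted, although $k=4$ and there are $2n$ vertices of degree three.
\end{example}

\section{Approximate Reduction of Size}\label{SCsize}

We now allow new vertices, arcs, and costs.
The theorem applies at any chosen scale $L$.

\begin{theorem}\label{THsize}
Let $G$ be a network with $k$ terminals, embedded in a closed orientable surface of genus $\gamma$.
Let $L>0$ and $0<\varepsilon<1$.
There is a network $H$ with the same entrances and exits, embedded in the same surface and of size
\[
 O\big(k^{12}(k+\gamma)^2/\varepsilon^2\big),
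\]
such that the following hold for every demand $x$.

\noindent{\rm(1)} If $g_G(x)\le L$, then $g_G(x)-\varepsilon L\le g_H(x)\le g_G(x)$.

\noindent{\rm(2)} If $g_G(x)>L$, then $g_H(x)\ge(1-\varepsilon)L$.

\noindent{\rm(3)} If $g_G(x)=+\infty$, then $g_H(x)=+\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{PFsize}.
\end{proof}

By \eqref{induction}, one small network serves for all input functions.

\begin{corollary}
In Theorem~\ref{THsize}, suppose that $g_G(x)\le L$ for every feasible demand $x$.
Then, for every $f$, the functions $Gf$ and $Hf$ have the same effective domain, and
$Gf-\varepsilon L\le Hf\le Gf$.
\end{corollary}

\begin{remark}
The number $L$ is compared with the costs of optimal flows, and the costs of individual arcs are unrestricted.
If the positive finite values of the transfer function differ by a factor of at most $\Phi$,
we may take $L$ to be the largest of them and replace $\varepsilon$ by $\varepsilon/\Phi$.
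This gives $(1-\varepsilon)g_G\le g_H\le g_G$ on all demands, with size polynomial in $k$, $\gamma$, $1/\varepsilon$, and $\Phi$.
\end{remark}

\section{Proofs}\label{SCproof}

The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{PFrep}: three lemmas on representative demands.
\item Section~\ref{PFwidth}: Theorems~\ref{THlist} and \ref{THwidth}.
\item Section~\ref{PFops}: contraction of vertex sets and replacement of discs.
\item Section~\ref{PFsize}: Theorem~\ref{THsize}.
\end{itemize}

\subsection{Representative demands}\label{PFrep}

\begin{lemma}\label{LMrep}
Let $G$ be a network in which some arcs may have infinite capacity, and let $\mathcal X$ be a nonempty family of feasible demands.
There is $\mathcal T\subseteq\mathcal X$ with $|\mathcal T|\le k^2$ such that
\[
 \min_{y\in\mathcal T}d_y(u,v)=\min_{x\in\mathcal X}d_x(u,v)\qquad(u,v\in V).
\]
\end{lemma}
\begin{proof}
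Since costs are nonnegative, each feasible vector $x$ or $x+\one^u-\one^v$ has an optimal flow consisting of at most $k$ simple paths.
We may therefore replace each arc of infinite capacity by $k$ parallel unit arcs.

We define a matrix $M$ whose rows are indexed by the disjoint union $A\sqcup U\sqcup V$ and whose columns are indexed by $A\sqcup W\sqcup V$.
For a row $p$, let $h(p)$ be the head of $p$ if $p$ is an arc, and the vertex $p$ otherwise.
For a column $q$, let $t(q)$ be the tail of $q$ if $q$ is an arc.
Otherwise put $t(q)=q$ and $c(q)=0$.
With distinct indeterminates $z_{pq}$, set
\[
 M_{pq}=z_{pq}s^{c(q)}\ \text{ if } h(p)=t(q),\qquad M_{aa}=1\ \text{ for } a\in A,
\]
and let all other entries be zero.
We work in the field of fractions of finite sums $\sum_\alpha P_\alpha(z)s^\alpha$,
where the exponents $\alpha$ are real and the $P_\alpha$ are polynomials over $\mathbb Q$.
The least exponent of $s$ defines a valuation $\val$ on this field, with $\val 0=+\infty$.

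Let $P\subseteq U\sqcup V$ and $Q\subseteq W\sqcup V$ have equal size.
In a nonzero term of $\det M[A\cup P,A\cup Q]$, the arcs not matched to themselves form a flow with boundary
\[
 b(P,Q)=\sum_{p\in P}\one^{h(p)}-\sum_{q\in Q}\one^{t(q)}.
\]
The exponent of $s$ is the cost of this flow.
Every flow with this boundary arises in this way, by pairing the incoming and outgoing items at each vertex.
Different terms have different monomials in $z$, so the valuation of the determinant is $g_G(b(P,Q))$.
In particular $\val\det M[A,A]=0$, and the Schur complement $B$ of $M[A,A]$ satisfies
\[
 \val\det B[P,Q]=g_G(b(P,Q)).
\]

For $x=\one^X-\one^Y\in\mathcal X$ the matrix $B[X,Y]$ is invertible. Put
\[
 B_x=B[V,V]-B[V,Y]\,B[X,Y]^{-1}B[X,V].
\]
Its $(u,v)$ entry is $\pm\det B[X\sqcup\{u\},Y\sqcup\{v\}]/\det B[X,Y]$, which has valuation $d_x(u,v)$.
Every $B_x$ is a linear combination of $B[V,V]$ and the matrices $B[V,\{w\}]\,B[\{u\},V]$ with $u\in U$ and $w\in W$.
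Hence the $B_x$ span a space of dimension $m\le1+|U||W|\le k^2$.

Fix coordinates in this space, and choose $m$ of the $B_x$ whose determinant has the least valuation.
Let $\mathcal T$ be the corresponding set of demands.
By Cramer's rule, each $B_x$ is a combination of the $B_y$ $(y\in\mathcal T)$ with coefficients of nonnegative valuation.
Comparing $(u,v)$ entries gives $d_x(u,v)\ge\min_{y\in\mathcal T}d_y(u,v)$.
\end{proof}

\begin{lemma}\label{LMarcs}
Every nonempty family $\mathcal X$ of feasible demands contains at most $k^2$ demands whose canonical flows together use
all the arcs used by the canonical flows for $\mathcal X$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{LMrep} with the costs $c'$.
If the canonical flow for $x\in\mathcal X$ uses $a=(u,v)$, then $d_x(v,u)\le-c'(a)$.
Hence $d_y(v,u)\le-c'(a)$ for some $y\in\mathcal T$.
If the canonical flow for $y$ did not use $a$, its residual graph would contain a cycle through $a$ of nonpositive cost.
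This would contradict its uniqueness.
\end{proof}

For $L>0$, let $G^L$ be obtained from $G$ by adding an arc of infinite capacity and cost $L$ for every ordered pair of distinct vertices.
All demands are feasible in $G^L$, and
\begin{equation}\label{penalty}
 g_{G^L}(x)\ge\min\{g_G(x),L\}.
\end{equation}
Any two values of an optimal potential in $G^L$ differ by at most $L$.

\begin{lemma}\label{LMpot}
There are optimal potentials $\pi^x$ in $G^L$, one for each demand $x$, and a set $\mathcal T$ of at most $k^2$ demands such that
\[
 |\pi^x(u)-\pi^x(v)|\le\max_{y\in\mathcal T}|\pi^y(u)-\pi^y(v)|
\]
for all demands $x$ and all $u,v\in V$.
\end{lemma}
\begin{proof}
Fix an optimal flow in $G^L$ for each demand.
Go through the ordered pairs $(u,v)$ of distinct vertices, one at a time, and add an arc $(u,v)$ of infinite capacity and cost
\[
 \kappa(u,v)=\max\{0,\,-\min_x d_x(v,u)\},
\]
where the distances refer to the current network.
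The new arc creates no negative residual cycle, so all the fixed flows remain optimal.
Distances can only decrease.

In the final network, choose any optimal potentials $\pi^x$, and choose $\mathcal T$ by Lemma~\ref{LMrep}.
These potentials are also optimal in $G^L$, and they satisfy $\pi^x(v)-\pi^x(u)\le\kappa(u,v)$.
If $\kappa(u,v)>0$, then some $y\in\mathcal T$ has $d_y(v,u)\le-\kappa(u,v)$ in the final network.
Therefore $\kappa(u,v)\le\pi^y(v)-\pi^y(u)$.
Applying this to both $(u,v)$ and $(v,u)$ proves the lemma.
\end{proof}

\subsection{Proof of the bounds on width}\label{PFwidth}

We first prove Theorem~\ref{THlist}, working with the costs $c'$.
Let $\xi^i$ be the canonical flow for $b^i$, let $F_i$ be its support, and put $F=F_1\cup\dots\cup F_D$.
Every residual cycle of $\xi^i$ has positive cost, so the set of optimal potentials for $b^i$ has nonempty interior.
Choose one, $\pi^i$, with pairwise distinct values.
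Put also $\xi^0=0$ and $\pi^0=0$, which form an optimal pair for the zero vector.

Place each vertex $v$ at the point $(\pi^1(v),\dots,\pi^D(v))\in\RR^D$, and draw the arcs of $F$ as straight segments.
Distinct vertices receive distinct points.

\begin{lemma}\label{LMlength}
The parts of these segments inside an axis-parallel cube of side $\sigma$ have total $\ell_1$-length at most $5rD^2\sigma$.
\end{lemma}
\begin{proof}
Let $\mu(a)$ be the fraction of the segment of $a$ that lies in the cube.

Decompose $\xi^j-\xi^i$ into paths and cycles that traverse each arc according to its sign.
No cycle occurs: moving a cycle from $\xi^j$ to $\xi^i$ would preserve both boundaries and the total cost, contrary to uniqueness.
There are at most $2r$ paths, and at most $r$ if $i=0$.
By \eqref{slack}, the function $\pi^j-\pi^i$ is nondecreasing along each path.
It is the restriction of a linear function on $\RR^D$, whose range on the cube has length at most $2\sigma$, or $\sigma$ if $i=0$.
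Hence
\begin{equation}\label{monotone}
 \sum_{a\in F_j}\mu(a)\,\delta\pi^j(a)\le r\sigma,\qquad
 \sum_{a\in F_j\setminus F_i}\mu(a)\big(\delta\pi^j(a)-\delta\pi^i(a)\big)\le4r\sigma,
\end{equation}
and all terms in these sums are nonnegative.

Fix $i$. If $a\in F_i$, then $|\delta\pi^i(a)|=\delta\pi^i(a)$. If $a\in F_j\setminus F_i$, then
\[
 |\delta\pi^i(a)|\le\delta\pi^j(a)+\big(\delta\pi^j(a)-\delta\pi^i(a)\big).
\]
Summing \eqref{monotone} over $j$ gives $\sum_{a\in F}\mu(a)|\delta\pi^i(a)|\le5rD\sigma$.
Summing over $i$ finishes the proof.
\end{proof}

We use the standard criterion for treewidth \cite[Section 11.2]{FG}.
Suppose that for every vertex set $S$ with $|S|\ge2$ one can delete at most $q$ vertices
so that each remaining component contains at most $|S|/2$ vertices of $S$.
Then the treewidth is $O(q)$.

Given $S$, let $C$ be a smallest closed axis-parallel cube that contains more than half of $S$.
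Its side $\rho$ is positive.
Let $C^+$ be the concentric cube of side $2\rho$.
Take a grid of axis-parallel hyperplanes with mesh $\rho/2$, shifted uniformly at random in each coordinate.
Let $Z$ be the set of arcs of $F$ whose segments meet a grid hyperplane at a point of $C^+$.
By Lemma~\ref{LMlength}, the expected size of $Z$ is at most
\[
 \frac{5rD^2\cdot2\rho}{\rho/2}=20rD^2.
\]
Fix a shift for which $|Z|\le20rD^2$ and no vertex lies on a hyperplane.

Every grid cell that meets $C$ is contained in $C^+$.
Hence a component of $(V,F\setminus Z)$ that has a vertex in $C$ lies in a single cell.
By the minimality of $\rho$, it contains at most half of $S$.
A component with no vertex in $C$ contains less than half of $S$.
Deleting one end of each arc of $Z$ therefore meets the criterion with $q=20rD^2$.
This proves Theorem~\ref{THlist}.

For Theorem~\ref{THwidth}, let $H$ consist of the arcs used by the canonical flows of all feasible demands.
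It has the same transfer function as $G$.
By Lemma~\ref{LMarcs}, it is the union of at most $k^2$ canonical flows.
Theorem~\ref{THlist} with $r=k$ and $D\le k^2$ gives treewidth $O(k^5)$. \qed

\subsection{Contraction and replacement of discs}\label{PFops}

Let $\pi$ be an optimal potential for a demand $x$ in $G^L$.
For an arc $a$ of $G$, put $\theta(a)=\max\{0,\delta\pi(a)-c(a)\}$.
From \eqref{slack} and the identity $\sum_a\xi(a)\,\delta\pi(a)=-\langle\pi,\partial\xi\rangle$ we obtain
\begin{equation}\label{dual}
 g_{G^L}(x)=-\langle\pi,x\rangle-\sum_{a\in A}\theta(a).
\end{equation}

\begin{lemma}\label{LMvar}
If $F$ is the support of a flow in $G$ that meets some demand at cost at most $L$, then
$\sum_{a\in F}|\delta\pi(a)|\le3kL$.
\end{lemma}
\begin{proof}
We have $|\langle\pi,y\rangle|\le kL/2$ for every demand $y$.
Hence $\sum_{a\in F}\delta\pi(a)\ge-kL/2$, and \eqref{dual} gives $\sum_a\theta(a)\le kL/2$.
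Since $\delta\pi\le c+\theta$, the positive terms $\delta\pi(a)$ with $a\in F$ sum to at most $L+kL/2$.
The sum of the absolute values is thus at most $2(L+kL/2)+kL/2\le3kL$.
\end{proof}

\begin{lemma}\label{LMcontract}
Let $K_1,\dots,K_m$ be disjoint sets of nonterminal vertices, on each of which $\pi$ varies by at most $\rho$.
Let $G'$ be obtained by identifying each $K_i$ to a vertex and deleting loops. Then
\[
 \min\{g_G(x),L\}-mk\rho\ \le\ g_{G'}(x)\ \le\ g_G(x).
\]
\end{lemma}
\begin{proof}
A flow in $G$ gives a flow in $G'$ of no greater cost, which proves the upper bound.
If $x$ is feasible in $G'$, it has an optimal flow consisting of at most $k$ arc-disjoint simple paths.
Sum the inequality $c(a)\ge\delta\pi(a)-\theta(a)$ along these paths, evaluating $\delta\pi$ in $G$.
The terms $\delta\pi(a)$ telescope, except for an error of at most $\rho$ at each visit to an identified vertex.
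The cost is therefore at least $-\langle\pi,x\rangle-\sum_a\theta(a)-mk\rho$.
Now use \eqref{dual} and \eqref{penalty}.
\end{proof}

A \emph{disc network} is a network drawn in a closed disc whose terminals are exactly the vertices on the boundary.
Each entrance is incident with a single outgoing arc, and each exit with a single incoming arc.
It is \emph{perfect} if every other vertex has in-degree one or out-degree one.
Given positive arc weights, let $P(x)$ be the sum, over the flows with boundary $x$, of the product of the weights of their arcs.

We use the following results of Postnikov \cite{Pos} and Talaska \cite{Tal}; see also \cite{PSW}.
Number the $n$ terminals in cyclic order, and associate the set $(U\setminus X)\cup Y$ with the demand $x=\one^X-\one^Y$.
\begin{itemize}
\item[(P1)]
For a perfect disc network with positive weights, the ratios $P(x)/P(0)$ are the Pl\"ucker coordinates
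of a point of the totally nonnegative Grassmannian $\mathrm{Gr}_{\ge0}(|U|,n)$.
\item[(P2)]
Every point of $\mathrm{Gr}_{\ge0}(|U|,n)$ whose coordinate at $U$ is nonzero arises in this way
from a perfect disc network of size $O(n^2)$ with entrance set $U$.
\end{itemize}
The next lemma is the tropical form of these results.
We include the deduction because our vertices may carry several units of flow.

\begin{lemma}\label{LMdisc}
Every disc network $G$ with $n$ terminals has the same transfer function as a disc network of size $O(n^2)$
with the same terminals in the same cyclic order.
\end{lemma}
\begin{proof}
Apply (P2) to a totally positive point.
For any cyclic pattern of entrances and exits, this gives a perfect disc network in which all demands are feasible.
Substituting such a network, with zero costs, for each interior vertex of $G$ leaves the transfer function unchanged.
So we may assume that $G$ is perfect.

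For $\beta>0$, give the arc $a$ the weight $e^{-\beta c(a)}$.
By (P1) and (P2), a perfect disc network of size $O(n^2)$ has the same ratios $P(x)/P(0)$.
Write its weights as $e^{-\beta c_\beta(a)}$, where $c_\beta$ is real and may be negative.
Along a sequence $\beta\to\infty$ its embedded graph is a fixed $H$, and $H$ has the same feasible demands as $G$.

For a sum of $N$ terms $e^{-\beta t}$, the quantity $-\beta^{-1}\log(\text{sum})$ differs from the least $t$ by at most $\beta^{-1}\log N$.
Indicating the costs by a subscript, we conclude that
\[
 g_{H,c_\beta}(x)-g_{H,c_\beta}(0)\longrightarrow g_G(x)
\]
for every feasible $x$.
The vector of left-hand sides is a function of the costs that is linear on each of finitely many closed polyhedral cones covering the space.
Its image is therefore closed, and the limit is attained by some real cost vector.

Pass to the residual network of an optimal circulation for these costs.
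The terminal arcs are unaffected, there is no negative cycle, and the transfer function is now $g_G$.
Since $g_G\ge0$, no path from an entrance to an exit has negative cost.
Thus no negative cycle appears when all terminals are identified.
It follows that some potential, constant on the terminals, makes all reduced costs nonnegative.
These reduced costs give the required network.
\end{proof}

\subsection{Proof of the bound on size}\label{PFsize}

We cut the network into polynomially many clusters, on each of which all optimal potentials are nearly constant.
Contracting all clusters would accumulate too much error.
The topology of the surface allows us to contract only $O(k+\gamma)$ of them and to reduce everything else exactly.

\subsubsection{Clusters}

By attaching arcs of cost zero, we may assume that each terminal is incident with only one arc.
Delete all arcs that are not used by the canonical flow of some demand $x$ with $g_G(x)\le L$.
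This preserves the values at most $L$ and does not decrease the others, so it suffices to treat the remaining network.
We again call it $G$.
By Lemma~\ref{LMarcs}, it is the union of at most $k^2$ flows, each meeting a demand at cost at most $L$.

Let $G_0$ be the same network with all costs zero.
Apply Lemma~\ref{LMpot} to $G^L$ and to $G_0^L$.
This gives two families of optimal potentials, and at most $2k^2$ representative potentials in all.
By Lemma~\ref{LMvar}, each representative $\pi$ satisfies $\sum_{a\in A}|\delta\pi(a)|\le3k^3L$. Put
\[
 m=8\gamma+5k,\qquad \rho=\frac{\varepsilon L}{mk}.
\]

For each representative, divide $\RR$ into intervals of length $\rho$ with a uniformly random shift.
Let $Z$ consist of the arcs at the terminals and the arcs whose ends fall in different intervals for some representative.
For a suitable choice of the shifts,
\begin{equation}\label{Zbound}
 |Z|\le k+2k^2\cdot\frac{3k^3L}{\rho}=O\big(k^6(k+\gamma)/\varepsilon\big).
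\end{equation}

A \emph{cluster} is a connected component of $(V,A\setminus Z)$ other than a terminal.
No arc of $Z$ has both ends in the same cluster.
By Lemma~\ref{LMpot}, every potential in the two families varies by at most $\rho$ on each cluster.

\medskip\noindent
\emph{Claim.}
If $G'$ is obtained by contracting at most $m$ clusters, then $G'$ satisfies (1), (2), and (3) of Theorem~\ref{THsize}.

\begin{proof}[Proof of Claim]
Since $mk\rho=\varepsilon L$, Lemma~\ref{LMcontract} gives (1) and (2).
If $x$ is infeasible in $G$, the same lemma applied to $G_0$ shows that its contraction has value at least $(1-\varepsilon)L>0$ at $x$.
All costs in that network are zero, so $x$ is infeasible there, and hence in $G'$.
\end{proof}

\subsubsection{Choice of the clusters to be contracted}

Let $\Sigma$ be the surface.
For each cluster $K$ choose a thin closed regular neighborhood $N_K$.
We take these neighborhoods to be pairwise disjoint and free of terminals.
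The boundary of $N_K$ meets $G$ exactly once on each arc of $Z$ incident with $K$, and nowhere else.
Thus all the boundary curves together meet $G$ in at most $2|Z|$ points.

Call a disc \emph{empty} if it contains no terminal and is bounded by one of these curves.
Any two empty discs are nested or disjoint, since otherwise they would cover $\Sigma$, which contains terminals.
Call $K$ \emph{essential} if $N_K$ is not contained in an empty disc.
For an essential $K$, let $S_K$ be the union of $N_K$ and the empty discs bounded by its boundary curves.
The subsurfaces $S_K$ are pairwise disjoint.

If there is no essential cluster, we select none.
Otherwise remove the terminals from $\Sigma$ and cut along the boundary curves of all the $S_K$.
By construction, no piece is an unpunctured disc.
Hence every piece has Euler characteristic $\chi\le0$.
Equality holds only for annuli without terminals, which we call \emph{annular pieces}, and for once-punctured discs.
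The characteristics sum to $2-2\gamma-k$, so at most $2\gamma+k$ pieces have $\chi<0$.
Such a piece has at most $2-\chi\le-3\chi$ boundary curves.
The non-annular pieces therefore have at most $3(2\gamma+k)+k$ boundary curves in total.

The annular pieces are glued end to end in maximal chains, and both ends of each chain adjoin non-annular pieces.
Consequently there are at most $3\gamma+2k$ chains.
Select the following clusters:
\begin{itemize}
\item every essential $K$ with $\chi(S_K)<0$;
\item in each chain, the first and the last essential cluster whose $S_K$ belongs to the chain, if there are any.
\end{itemize}
Their number is at most $(2\gamma+k)+2(3\gamma+2k)=m$.

Let $G'$ be obtained by contracting the selected clusters.
As clusters are connected, $G'$ is still embedded in $\Sigma$.
It satisfies (1)--(3) by the Claim.

\subsubsection{Exact reduction of the remaining parts}

Consider a chain whose first and last essential clusters $K$ and $K'$ are distinct, and let $R$ be the annulus between $S_K$ and $S_{K'}$.
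In $G'$, the arcs meeting $R$ form a subnetwork without terminals.
It is attached to the rest only at the two vertices $p$ and $q$ obtained from $K$ and $K'$.

The least cost $\lambda(t)$ of sending $t\in\ZZ$ units from $p$ to $q$ through this subnetwork
is a nonnegative discrete convex function with $\lambda(0)=0$.
Only $|t|\le k$ is relevant, since optimal flows for demands may be taken to consist of at most $k$ simple paths.
Replace the subnetwork by at most $k$ arcs in each direction between $p$ and $q$,
whose costs are the successive finite increments of $\lambda$ away from zero.
This preserves the transfer function.
If any arcs are needed, the subnetwork contains a path between $p$ and $q$, and we draw them along it.

All unselected essential clusters have now disappeared.
Every remaining vertex is a terminal, is a contracted cluster, or lies in a maximal empty disc outside the annuli $R$.
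These discs are pairwise disjoint.
Subdivide the arcs where they cross the boundary of such a disc.
The part inside becomes a disc network, which we replace by means of Lemma~\ref{LMdisc}.
If no arc crosses the boundary, we simply delete the part inside.
The transfer function is again preserved, and the network remains embedded in $\Sigma$.

The numbers of terminals of these disc networks sum to at most $2|Z|$.
The resulting network $H$ therefore has size
\[
 O\big(|Z|^2+k(k+\gamma)\big)=O\big(k^{12}(k+\gamma)^2/\varepsilon^2\big)
\]
by \eqref{Zbound}, and it has the transfer function of $G'$.
This proves Theorem~\ref{THsize}. \qed

\begin{thebibliography}{99}

\bibitem{CKT}
Chang, H.-C., Krauthgamer, R., Tan, Z.:
Almost-linear $\varepsilon$-emulators for planar graphs.
In: Proceedings of STOC (2022)

\bibitem{CT}
Chen, Y., Tan, Z.:
Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs.
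arXiv:2407.10852 (2024)

\bibitem{EV}
Eppstein, D., Vazirani, V.V.:
NC algorithms for perfect matching and maximum flow in one-crossing-minor-free graphs.
arXiv:1802.00084 (2018)

\bibitem{FM}
Feldmann, A.E., Marx, D.:
The complexity landscape of fixed-parameter directed Steiner network problems.
In: Proceedings of ICALP (2016)

\bibitem{FG}
Flum, J., Grohe, M.:
Parameterized Complexity Theory. Springer, Berlin (2006)

\bibitem{HKNR}
Hagerup, T., Katajainen, J., Nishimura, N., Ragde, P.:
Characterizing multiterminal flow networks and computing flows in networks of small treewidth.
Journal of Computer and System Sciences {\bf 57}, 366--375 (1998)

\bibitem{KMT}
Kobayashi, Y., Murota, K., Tanaka, K.:
Operations on M-convex functions on jump systems.
SIAM Journal on Discrete Mathematics {\bf 21}, 107--129 (2007)

\bibitem{KW}
Kratsch, S., Wahlstr\"om, M.:
Representative sets and irrelevant vertices: New tools for kernelization.
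Journal of the ACM {\bf 67}, Article 16 (2020)

\bibitem{KM}
Krauthgamer, R., Mosenzon, R.:
Exact flow sparsification requires unbounded size.
In: Proceedings of SODA (2023)

\bibitem{KNZ}
Krauthgamer, R., Nguyen, H.L., Zondiner, T.:
Preserving terminal distances using minors.
SIAM Journal on Discrete Mathematics {\bf 28}, 127--141 (2014)

\bibitem{Min}
Minty, G.J.:
Monotone networks.
Proceedings of the Royal Society of London, Series A {\bf 257}, 194--212 (1960)

\bibitem{M96}
Murota, K.:
Convexity and Steinitz's exchange property.
Advances in Mathematics {\bf 124}, 272--311 (1996)

\bibitem{M00}
Murota, K.:
Matrices and Matroids for Systems Analysis. Springer, Berlin (2000)

\bibitem{M03}
Murota, K.:
Discrete Convex Analysis. SIAM, Philadelphia (2003)

\bibitem{M20}
Murota, K.:
On basic operations related to network induction of discrete convex functions.
arXiv:2001.03018 (2020)

\bibitem{Pos}
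Postnikov, A.:
Total positivity, Grassmannians, and networks.
arXiv:math/0609764 (2006)

\bibitem{PSW}
Postnikov, A., Speyer, D., Williams, L.:
Matching polytopes, toric geometry, and the totally non-negative Grassmannian.
Journal of Algebraic Combinatorics {\bf 30}, 173--191 (2009)

\bibitem{Sch}
Schrijver, A.:
Combinatorial Optimization---Polyhedra and Efficiency. Springer, Heidelberg (2003)

\bibitem{SW}
Smith, W.D., Wormald, N.C.:
Geometric separator theorems and applications.
In: Proceedings of FOCS (1998)

\bibitem{Tal}
Talaska, K.:
A formula for Pl\"ucker coordinates associated with a planar network.
International Mathematics Research Notices {\bf 2008}, rnn081 (2008)

\bibitem{Yu}
Yu, T.Y.:
The number of vertices of a tropical curve is bounded by its area.
L'Enseignement Math\'ematique {\bf 60}, 257--271 (2014)

\end{thebibliography}
\end{document}
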